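# Nash Equilibrium Seeking for Monotone Games with Unknown Distributed Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies extremum and Nash equilibrium seeking when each player sets the boundary temperature of its own linear diffusion partial differential equation (PDE) and the payoffs depend on the spatial means of the states. The domains, their dimensions, the conductivities and the payoffs are unknown. We give a sampled feedback law with bounded inputs that uses a common clock and noise-free samples of each player's own payoff. It needs neither PDE compensation nor motion planning. For every $C^2$ monotone game, and all initial temperatures within the input range, the Nash gap decays at the rate of the smallest principal eigenvalue, down to a residual $O(T^{1/6})$, where $T$ is a sufficiently small sampling period. If the equilibrium is unique, only the players saturated at equilibrium limit the rate, and under strict complementarity no controller can guarantee a better exponent. If the equilibrium is interior and nondegenerate, the residual is reached in a finite time independent of $T$ and of the initial state. One parameter-free schedule of vanishing sampling periods gives exact convergence for all these games and media. Concave–convex zero-sum games and multivariable extremum seeking for concave maps are special cases.

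## I. Introduction

Extremum seeking control (ESC) optimizes an unknown map from measurements of its value [2]. Nash equilibrium seeking does the same for several players, each of whom measures only its own payoff [3].

When the inputs pass through a PDE, most designs are model-free only with respect to the map. The PDE must be known, both to shape the probing signal and to cancel the lag.

*Literature Review.* ESC through a known heat equation with a point output was introduced in [4] and extended to several inputs in [5]. Unbiased and prescribed-time versions, for quadratic maps and known PDEs, appear in [6], [7]. For games, the results reviewed in [8] give local convergence to a neighborhood of the equilibrium. They assume quadratic payoffs, diagonal dominance and known one-dimensional PDEs.

Coutinho, Oliveira and Krstić [1] introduced the distributed problem, in which the map depends on the spatial integral of the state. Their result is local and concerns one input and a locally quadratic map. Their controller uses the PDE parameters and measures the integral or the PDE state. Recently, Guay and Dochain [9] dispensed with the coefficients by exploiting the half-order response of a heated surface. They prove local practical stability for one input, with the cost measured on the heated edge of a semilinear plate.

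Without PDEs, practical convergence is known for merely monotone games [10], and practical fixed-time convergence for strongly monotone and certain potential games [11]. To our knowledge, no earlier result gives global convergence in merely monotone games played through diffusion PDEs, even known ones.

*Contributions.* We show that the distributed diffusion of [1] need not be compensated, because it supplies the damping that gradient play lacks. We consider $C^2$ monotone games, uncoupled linear media on Lipschitz domains, and initial states within the input range. With exact payoff samples and a common clock, one law has the following properties, up to a residual that vanishes with the sampling period.

1. The Nash gap decays exponentially, with an exponent that does not depend on the game (Theorem 1).
2. If the equilibrium is unique, the exponent is at least the smallest principal eigenvalue among the saturated players. Under strict complementarity this is optimal, even among controllers that know the game, the PDEs and the state (Theorem 2).
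3. If the equilibrium is interior and satisfies a Hölder error bound, the transient ends in finite time, although the media relax only exponentially (Theorem 3).

The Lyapunov function of a single mode is that of perturbed best-response dynamics, due to Hofbauer and Sandholm [12]. Adding such functions is the passivity idea of Fox and Shamma [13]; see also [14]. The use of a universal half-order response for probing is shared with [9]. The new steps are to treat the PDE as infinitely many best-response dynamics, to obtain a sampled inequality that holds uniformly over their unbounded rates, and to derive finite-time convergence from the fast modes.

*Organization.* Section II gives the model and the feedback law. Section III contains the Lyapunov analysis and the three theorems. Section IV works out examples, and Section V concludes.

*Notation.* We write $\langle f,h\rangle=|\Omega|^{-1}\int_\Omega fh\,dx$, with norm $\|\cdot\|$. Projection onto $[-1,1]$ is denoted by $\operatorname{sat}$, and $[x]_+=\max(x,0)$. Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend on the game and the media, but not on time, the sampling period or the initial state. The player index is dropped when only one player is involved.

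## II. Problem Formulation

### A. A motivating example

Two players each heat one end of an insulated rod, with mean temperatures $\Theta_1$ and $\Theta_2$. Their payoffs are

$$Q_1=-Q_2=(\Theta_1-\Theta_1^*)(\Theta_2-\Theta_2^*).\tag{1}$$

Gradient play, $\dot\Theta_i=\partial_iQ_i$, keeps $|\Theta-\Theta^*|$ constant. Hence even a perfect compensator that restored gradient play would not give convergence.

### B. Monotone games without PDEs

There are $N$ players. Their actions are normalized so that $\Theta\in\mathcal B=[-1,1]^N$.

**Assumption 1.** The payoffs $Q_i$ belong to $C^2(\mathcal B)$. For some unknown weights $\gamma_i>0$, the map $F=(\gamma_i\partial_iQ_i)_{i=1}^N$ satisfies

$$(F(\Theta)-F(\Theta'))\cdot(\Theta-\Theta')\le0,\qquad\Theta,\Theta'\in\mathcal B.\tag{2}$$

This is the non-strict form of Rosen's condition [15]. It covers concave–convex zero-sum games. It also covers multivariable ESC, where every $Q_i$ equals one concave map $Q$.

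By (2), each $Q_i$ is concave in $\Theta_i$, so a Nash equilibrium exists [15]. Define

$$\operatorname{Gap}(\Theta)=\sum_i\big(|\partial_iQ_i(\Theta)|-\Theta_i\,\partial_iQ_i(\Theta)\big).\tag{3}$$

Each term is nonnegative and bounds what player $i$ can gain by deviating. The gap is Lipschitz and vanishes exactly at the equilibria. In ESC it bounds $\max_{\mathcal B}Q-Q(\Theta)$.

### C. Games with distributed diffusion PDEs

Player $i$ acts through

$$\begin{aligned}
\partial_t\alpha_i&=\operatorname{div}(K_i(x)\nabla\alpha_i)&&\text{in }\Omega_i,\\
\alpha_i&=\theta_i(t)&&\text{on }\Sigma_i,\\
K_i\nabla\alpha_i\cdot\mathbf n&=0&&\text{on }\partial\Omega_i\setminus\Sigma_i.
\end{aligned}\tag{4}$$

Its action is $\Theta_i(t)=\langle\alpha_i(t),1\rangle$, and it measures only $y_i(t)=Q_i(\Theta(t))$.

**Assumption 2.** Each $\Omega_i\subset\mathbb R^{d_i}$ is a bounded connected Lipschitz domain, and $\Sigma_i$ is a nonempty relatively open part of its boundary. The matrix $K_i$ is measurable, symmetric, bounded and uniformly positive definite. Moreover, $|\theta_i|\le1$ and $|\alpha_i(\cdot,0)|\le1$.

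Up to scaling, the actuator of [1] is the case $\Omega=(0,L)$, $\Sigma=\{L\}$.

Let $A$ be the self-adjoint operator of the form $\langle K\nabla f,\nabla h\rangle$ on $V=\{f\in H^1(\Omega):f|_\Sigma=0\}$. We use the following standard facts [16, Ch. 4]. The operator has an orthonormal eigenbasis $\varphi_k$, with eigenvalues $0<\lambda_1<\lambda_2\le\cdots\to\infty$ and $\varphi_1>0$. Also, $0\le f\le1$ implies $0\le e^{-tA}f\le1$.

It follows that $e^{-tA}1$ is nonincreasing in $t$, so $Ae^{-tA}1\ge0$. The solution of (4) is

$$\alpha(t)=e^{-tA}\alpha(0)+\int_0^t(Ae^{-(t-s)A}1)\,\theta(s)\,ds.\tag{5}$$

Thus $|\alpha|\le1$ and $\Theta(t)\in\mathcal B$ at all times.

Put $\omega_k=\langle1,\varphi_k\rangle^2$ and discard the modes with $\omega_k=0$. The first mode remains. The variables $\xi_k=\langle\alpha,\varphi_k\rangle/\langle1,\varphi_k\rangle$ satisfy

$$\dot\xi_k=\lambda_k(\theta-\xi_k),\qquad\Theta=\sum_k\omega_k\xi_k,\qquad\sum_k\omega_k=1,\qquad\sum_k\omega_k\xi_k^2\le1.\tag{6}$$

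The step response is $H(t)=\sum_k\omega_k(1-e^{-\lambda_kt})$, and the impulse response is $g=H'$. We write $\lambda_{i1}$ for the principal eigenvalue of player $i$.

**Lemma 1.** *Under Assumption 2, the following hold for each player.*

*(a) $H(t)\le C\sqrt t$ and $g(t)\le C/\sqrt t$ for $t>0$, and $H(t)\ge c\sqrt t$ for $t\le1$.*

*(b) $|\Theta(t)-\Theta(s)|\le2H(t-s)$ for $s<t$. If $\theta$ is constant on $[s,t]$, then $|\dot\Theta(t)|\le2g(t-s)$.*

*(c) $\sum_{\lambda_k\le r}\omega_k\lambda_k\le C\sqrt r$ for $r>0$. There is $M>1$ such that*

$$\sum_{1/M\le\lambda_kb\le M}\omega_k\ge c\sqrt b,\qquad0<b\le1.$$

*Proof.* Minimizing mode by mode shows that the transfer function is

$$G(s)=\sum_k\frac{\omega_k\lambda_k}{s+\lambda_k}=\min_{1-f\in V}\Big\{\|f\|^2+\frac1s\langle K\nabla f,\nabla f\rangle\Big\}.$$

Let $s\ge1$. The choice $f=[1-\sqrt s\operatorname{dist}(x,\partial\Omega)]_+$ gives $G(s)\le C/\sqrt s$. The trace inequality [17, Thm. 1.5.1.10] states that

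$$\int_{\partial\Omega}f^2\le C\big(\sqrt s\,\|f\|^2+\|\nabla f\|^2/\sqrt s\big).$$

Since $f=1$ on $\Sigma$, it gives $G(s)\ge c/\sqrt s$. Part (a) now follows from $G(1/t)\le H(t)\le2G(1/t)$, $H\le1$ and $tg(t)\le H(t)$.

By (5),

$$\Theta(t)-\Theta(s)=-\langle\alpha(s),1-e^{-(t-s)A}1\rangle+\int_s^tg(t-\tau)\theta(\tau)\,d\tau.$$

Each term has modulus at most $H(t-s)$. For constant $\theta$, we have $\dot\Theta(t)=\langle\theta-\alpha(s),Ae^{-(t-s)A}1\rangle$. This proves (b).

Finally, $\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$ gives

$$\sum_{\lambda_k\le r}\omega_k\lambda_k\le2rH(1/r)\le C\sqrt r,\qquad\sum_{\lambda_k\ge r}\omega_k\le2H(1/r)\le C/\sqrt r.$$

The modes outside the window in (c) therefore contribute at most $C\sqrt{b/M}$ to $H(b)\ge c\sqrt b$. Taking $M$ large proves (c). ∎

### D. The probing signal and the feedback law

The square-root response in Lemma 1 lets a short pulse stand out against the drift of all the media.

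Let $t_0=0$ and $t_{n+1}=t_n+T_n$. We use either of two schedules:

$$\text{constant: }T_n\equiv T\le\frac1{2N},\qquad\text{vanishing: }T_n=\frac{e^{-t_n^2}}{2N}.\tag{7}$$

In both cases $t_n\to\infty$. Write $T(t)=T_n$ for $t\in[t_n,t_{n+1})$.

On this interval, player $i$ holds a value $u_{i,n}$, with $u_{i,0}=0$, and adds one pulse at time $s_{i,n}=t_{n+1}-iT_n^3$. The pulse has sign $\sigma_{i,n}=-1$ if $u_{i,n}\ge0$, and $\sigma_{i,n}=1$ otherwise. The complete law is

$$\begin{aligned}
\theta_i(t)&=u_{i,n}+\sigma_{i,n}\mathbf 1_{[s_{i,n},\,s_{i,n}+T_n^6)}(t),\\
D_{i,n}&=\sigma_{i,n}\big[y_i(s_{i,n}+T_n^6)-y_i(s_{i,n})\big],\\
u_{i,n+1}&=\operatorname{sat}\big(T_n^{-16/5}D_{i,n}\big).
\end{aligned}\tag{8}$$

It is causal, keeps $|\theta_i|\le1$, and switches finitely often on bounded intervals. A player needs only $N$, its index, the clock and two payoff samples per period.

**Lemma 2.** *Under Assumptions 1 and 2,*

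$$D_{i,n}=H_i(T_n^6)\big[\partial_iQ_i(\Theta(t_{n+1}))+O(T_n^{3/2})\big].$$

*Proof.* Write $T=T_n$ and $s=s_{i,n}$. Apart from the pulse of player $i$, every input is constant on $[s-T^3/2,s+T^6]$. Superposition and Lemma 1 give

$$\Theta_j(s+T^6)-\Theta_j(s)=\mathbf 1_{j=i}\,\sigma_{i,n}H_i(T^6)+O(T^{9/2}).$$

Since $cT^3\le H_i(T^6)\le CT^3$, Taylor's formula yields $D_{i,n}=H_i(T^6)\partial_iQ_i(\Theta(s))+O(T^{9/2})$. Lemma 1 also gives $|\Theta(t_{n+1})-\Theta(s)|\le CT^{3/2}$. ∎

### E. Sampled closed-loop dynamics

Let $\delta_n=\ln(T_{n-1}/T_{n+1})$. Call $n$ *regular* if $t_n\ge1$, $\delta_n\le1$ and $T_n\le\hat T$, where $\hat T$ is fixed in Lemma 3.

For the constant schedule, $\delta_n=0$. For the vanishing schedule, $\delta_n=t_{n+1}^2-t_{n-1}^2\le4t_{n+1}T_{n-1}\to0$. Hence all large $n$ are regular, and

$$\delta_n\le Ct_nT_n\le CT_n^{59/60}.\tag{9}$$

Fix a regular $n$ and suppress it. A superscript $+$ refers to $n+1$, and $\Delta$ denotes the forward difference. For each player, set

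$$z^+=\frac{\gamma_iD_{i,n}}{H_i(T^6)},\qquad\varepsilon^+=\frac{\gamma_iT^{16/5}}{H_i(T^6)},$$

and define $z,\varepsilon$ in the same way from the preceding period. Lemmas 1 and 2 give, at index $n$ and likewise at $n+1$,

$$u=\operatorname{sat}(z/\varepsilon),\qquad z=F_i(\Theta(t_n))+O(T^{3/2}),\qquad cT^{1/5}\le\varepsilon\le CT^{1/5}.\tag{10}$$

Since $H(t)$ increases and $H(t)/t$ decreases, $|\ln(\varepsilon^+/\varepsilon)|\le6\delta$. Thus

$$|\Delta\varepsilon|\le C\delta T^{1/5}.\tag{11}$$

Let $\nu=z-\varepsilon u$. It is bounded, and $\nu\ne0$ forces $u=\operatorname{sign}\nu$. In particular, $\nu\Delta u\le0$.

Define

$$w_k=u-\xi_k(t_n),\qquad q_k=e^{-\lambda_kT},\qquad m_k=\omega_k(1-q_k)/T.$$

Then $m_k\le\omega_k\min(\lambda_k,1/T)$ and $\sum_k\omega_kw_k^2\le4$. Integrating (6) gives

$$w_k^+=q_kw_k+\Delta u-\pi_k,\qquad|\pi_k|\le T^6\lambda_ke^{-\lambda_kT^3/2}\le T^3,\tag{12}$$

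where $\pi_k$ is the effect of the pulse. Consequently,

$$\Delta\Theta_i=Tv_i+O(T^3),\qquad v_i=\sum_km_kw_k.\tag{13}$$

## III. Main Results

Section III-A derives a Lyapunov inequality with an adjustable decay rate. Section III-B determines which rates each player can sustain. Section III-C proves the convergence theorems. Assumptions 1 and 2 hold throughout.

### A. A Lyapunov functional for the sampled system

Consider

$$W_n=\sum_i\sum_km_k\Big(\nu w_k+\frac\varepsilon2w_k^2\Big),\tag{14}$$

where the inner sum uses the variables of player $i$. Note that $|W_n|\le C/T$.

Let $\mu_k=m_k^+q_k/m_k$. With $x=\lambda_kT$, we have $-\partial\ln m_k/\partial\ln T=1-x/(e^x-1)\in[0,x/2]$. Therefore

$$e^{-\lambda_kT}\le\mu_k\le e^{-\lambda_kT(1-\delta/2)}\le1.\tag{15}$$

For $r\ge0$, define

$$S_i(r)=\sum_km_k(\mu_k-e^{-rT})\,\nu w_k.$$

**Lemma 3.** *If $\hat T$ is small enough, then for all regular $n$ and all $r\ge0$,*

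$$W_{n+1}\le e^{-rT}W_n+\sum_iS_i(r)+CT\big(r^2T^{1/5}+T^{1/6}\big).\tag{16}$$

*Proof.* Put $R_i^2=\sum_k\omega_k\big((1-q_k)w_k/T\big)^2$ and $R^2=\sum_iR_i^2$. The Cauchy–Schwarz inequality and Lemma 1(a) give

$$|v_i|\le R_i,\qquad\sum_km_kw_k^2\le2R_i,\qquad\sum_km_k(1-q_k)|w_k|\le CT^{1/4}R_i.\tag{17}$$

*Step 1: one mode.* Let $\zeta=\Delta\nu+\varepsilon^+\Delta u=\Delta z-u\Delta\varepsilon$ and $\hat w_k=q_kw_k+\Delta u$. Expanding,

$$\nu^+\hat w_k+\frac{\varepsilon^+}2\hat w_k^2=q_k\nu w_k+\frac{\varepsilon^+}2q_k^2w_k^2+q_kw_k\zeta+\Big[\nu\Delta u+\zeta\Delta u-\frac{\varepsilon^+}2(\Delta u)^2\Big].$$

The bracket is at most $\zeta^2/(2\varepsilon^+)$, because $\nu\Delta u\le0$. By (12), replacing $\hat w_k$ with $w_k^+$ increases the left side by at most $CT^3(1+|w_k^+|)$.

*Step 2: one player.* Multiply by $m_k^+$ and sum over $k$. Since $\sum_km_k^+\le CT^{-1/2}$ and $\mu_k\le1$, the contribution of player $i$ to $W_{n+1}$ is at most

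$$\sum_km_k\mu_k\nu w_k+\frac{\varepsilon^+}2\sum_km_kq_kw_k^2+\zeta\sum_km_k\mu_kw_k+CT^{-7/10}\zeta^2+CT^2.$$

The first term equals $e^{-rT}\sum_km_k\nu w_k+S_i(r)$.

Set $\beta=1+r+\delta/T$. The second term equals $\frac{\varepsilon^+}2\big(\sum_km_kw_k^2-TR_i^2\big)$. By (10), (11) and (17), it is at most

$$e^{-rT}\frac\varepsilon2\sum_km_kw_k^2+T^{6/5}\big(C\beta R_i-cR_i^2\big).$$

Since $0\le1-\mu_k\le1-q_k$, the third term is at most $\zeta v_i+CT^{1/4}|\zeta|R_i$.

*Step 3: all players.* Let $\Delta F=F(\Theta(t_{n+1}))-F(\Theta(t_n))$, and regard $\zeta$ and $v$ as vectors. By (10) and (11), $\zeta=\Delta F+O(\beta T^{6/5})$. By (2) and (13), $\Delta F\cdot v\le CT^2$. Hence

$$\zeta\cdot v\le CT^2+C\beta T^{6/5}R,\qquad|\zeta|\le CT(R+\beta).$$

Summing the bounds of Step 2 gives

$$W_{n+1}-e^{-rT}W_n-\sum_iS_i(r)\le T^{6/5}\big[-cR^2+C\beta R+CT^{1/20}(R+\beta)^2+C\big].$$

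For small $\hat T$, Young's inequality bounds the bracket by $C\beta^2$. Finally, (9) gives $(\delta/T)^2T^{1/5}\le CT^{1/6}$. ∎

The functional controls the gap as follows.

**Lemma 4.** *For regular $n$ and $t\in[t_{n-1},t_{n+1}]$,*

$$\operatorname{Gap}(\Theta(t))\le C\Big([W_n]_++T^{1/5}+\sum_ie^{-\lambda_{i1}t_n}\Big).$$

*Given $\vartheta>0$, once $t_n$ exceeds a constant depending on $\vartheta$, the players with $|\Theta_i(t_n)|\le1-\vartheta$ may be omitted from the sum.*

*Proof.* Suppose $\nu\ne0$, so that $u=\pm1$ and $\nu w_k=|\nu|(1-u\xi_k)$. By (6),

$$|1-u\xi_k(t_n)-P_k|\le\psi_k:=|\xi_k(0)|e^{-\lambda_kt_n},\tag{18}$$

where

$$P_k=e^{-\lambda_kt_n}+\int_0^{t_n}\lambda_ke^{-\lambda_k(t_n-s)}\big(1-u\theta(s)\big)\,ds\in[0,2].$$

Since $\sum_k\omega_k|\xi_k(0)|\le1$ and $t_n\ge1$, for each fixed $\Lambda>0$ we have

$$\sum_{\lambda_k\ge\Lambda}\omega_k(\lambda_k+\lambda_k^2)\psi_k\le C_\Lambda e^{-\Lambda t_n}.\tag{19}$$

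Now $0\le m_k-\omega_k(1-q_1)/T\le\omega_k\lambda_k$, $(1-q_1)/T\ge c$ and $\nu w_k\ge-|\nu|\psi_k$. Also, $\sum_k\omega_k\nu w_k=|\nu|-\nu\Theta_i(t_n)$. It follows that

$$W_n\ge\sum_i\Big[c\big(|\nu_i|-\nu_i\Theta_i(t_n)\big)-C|\nu_i|e^{-\lambda_{i1}t_n}\Big].$$

If $|\Theta_i(t_n)|\le1-\vartheta$ and $t_n$ is large, half of the first term absorbs the second. To finish, use $\nu_i=F_i(\Theta(t_n))+O(T^{1/5})$ and $|\Theta(t)-\Theta(t_n)|\le C\sqrt T$. ∎

### B. Dissipation by the fast modes

We first show that a nearly constant mean temperature determines the short-time averages of the input.

**Lemma 5.** *Fix a player and a number $\Theta^*\in[-1,1]$. For each $\kappa>0$ there is $t_\kappa\ge1$ with the following property. If $t\ge t_\kappa$, $0<h\le1$ and*

$$|\Theta(s)-\Theta^*|\le\kappa(h+t-s)\qquad\text{for }0\le s\le t,\tag{20}$$

*then*

$$\Big|\frac1{h^2}\int_{t-h^2}^t\theta(s)\,ds-\Theta^*\Big|\le C\kappa,$$

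*with $C$ independent of $\kappa$ and $h$.*

*Proof.* A Stieltjes function has the form $a_0/s+a_1+\int_{(0,\infty)}(s+x)^{-1}d\varrho(x)$, with $a_0,a_1\ge0$ and a nonnegative measure $\varrho$. If $G\not\equiv0$ is a Stieltjes function, so is $1/(sG(s))$ [18, Thms. 6.2 and 7.3].

Our $G$ is a Stieltjes function with $G(0)=1$ and $sG(s)\to\infty$ as $s\to\infty$. Hence $1/(sG)$ is the Laplace transform of $\ell=1+\ell_0$, where $\ell_0$ is nonnegative and nonincreasing. We have $\ell*g=1$. For $b=h^2$,

$$\int_0^\infty\ell_0=\lim_{s\to0}\frac{1-G(s)}{sG(s)}=\sum_k\frac{\omega_k}{\lambda_k}<\infty,\qquad\int_0^b\ell\le\frac{eb}{G(1/b)}\le C\sqrt b.$$

Extend $\ell$ by zero to negative times, and put $J(\tau)=(\ell(\tau)-\ell(\tau-b))/b$. This kernel has integral one, is positive on $(0,b)$, and is nonpositive afterwards. Therefore

$$\int|J|\le\frac2b\int_0^b\ell\le\frac Ch,\qquad\int\tau|J(\tau)|\,d\tau\le2\int_0^b\ell+\int_0^\infty\ell_0\le C.\tag{21}$$

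Let $X=g*(\theta-\Theta^*)$, extended by zero to negative times. The quantity to be bounded is $|(J*X)(t)|$.

For $s\ge0$, we have $X(s)=\Theta(s)-\Theta^*-f(s)$, where $f(s)=\langle\alpha(0)-\Theta^*,e^{-sA}1\rangle$. Here $|X|\le2$, $|f(s)|\le2e^{-\lambda_1s}$ and $|f'|\le2g$. Choose $t_\kappa$ so that $\kappa t\ge4$, $2e^{-\lambda_1t}\le\kappa$ and $2g(t/2)\le\kappa$ for $t\ge t_\kappa$. Then

$$|X(t)|\le2\kappa,\qquad|X(t-\tau)-X(t)|\le2\kappa(h+\tau)\quad(\tau\ge0).$$

The second bound uses (20) for $\tau\le t/2$, and $|X|\le2$ otherwise. Integrating against $J$ and using (21) completes the proof. ∎

**Lemma 6.** *For regular $n$, the following hold.*

*(a) $S_i(r)\le CT(1+r)^{3/2}$ for all $r\ge0$.*

*(b) For each fixed $\Lambda\in(0,\lambda_{i1}]$ there is $\Lambda'>\Lambda$ such that*

$$S_i\big(\Lambda(1-\delta/2)\big)\le CT\big(e^{-\Lambda't_n}+\delta\big).$$

*(c) Let $|\Theta_i^*|<1$. There are $\kappa,c_0\in(0,1)$ such that $S_i(r)\le0$ whenever (20) holds for player $i$ at $t=t_n\ge t_\kappa$ and*

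$$T\le h^2\le c_0/(1+r).$$

*Proof.* We may assume $\nu\ne0$. By (15),

$$-[\lambda_k-r]_+T\le\mu_k-e^{-rT}\le rT,$$

and the middle expression is nonpositive if $\lambda_k\ge2r$. Using (18), (19) and Lemma 1(c), we obtain

$$\frac{S_i(r)}{|\nu|}\le CT(1+r)^{3/2}-\sum_{\lambda_k\ge2r}m_k(e^{-rT}-\mu_k)P_k.\tag{22}$$

Every term of the last sum is nonnegative, which proves (a).

In (b), $r=\Lambda(1-\delta/2)$, so $\mu_k\le e^{-rT}$ for every $k$. Hence

$$S_i(r)\le CT\sum_k\omega_k\lambda_k\big(\lambda_k-\Lambda+\Lambda\delta/2\big)\psi_k.$$

Apply (19), taking for $\Lambda'$ the smallest eigenvalue strictly above $\Lambda$.

For (c), put $b=h^2$. By Lemma 5, we can fix $\kappa$ so small that the average of $1-u\theta$ over $[t_n-b,t_n]$ is at least $(1-|\Theta_i^*|)/2$. Take $c_0\le1/(4M)$.

Consider the modes with $1/M\le\lambda_kb\le M$. They satisfy $\lambda_k\ge4r$ and $\lambda_kT\le M$. Therefore

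$$P_k\ge c\lambda_kb\,e^{-\lambda_kb}\ge c,\qquad m_k\ge\frac{c\,\omega_k}b,\qquad e^{-rT}-\mu_k\ge e^{-\lambda_kT/4}-e^{-\lambda_kT/2}\ge\frac{cT}b.$$

By Lemma 1(c), the sum in (22) is at least $cTb^{-3/2}$. For small $c_0$, this exceeds $CT(1+r)^{3/2}$. ∎

### C. Convergence analysis

The following theorems concern the closed loop (4), (8) under Assumptions 1 and 2. Each upper bound holds for the vanishing schedule, and for every constant schedule with $T\le\bar T$. The threshold $\bar T>0$ depends on the game and the media.

**Theorem 1 (all monotone games).** *Let $\lambda=\min_i\lambda_{i1}$. Then*

$$\operatorname{Gap}(\Theta(t))\le C\big(e^{-\lambda t}+T(t)^{1/6}\big),\qquad t\ge0.$$

*With the vanishing schedule, $\operatorname{Gap}(\Theta(t))\le Ce^{-\lambda t}$, and the distance from $\Theta(t)$ to the set of Nash equilibria tends to zero.*

*Proof.* We first find a regular index at which both $t_n$ and $W_n$ are bounded by constants. For the vanishing schedule, take an index beyond which all indices are regular, and use $W_n\le C/T_n$.

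For the constant schedule, the bound must not depend on $T$. Let $n_1$ be the first index with $t_{n_1}\ge1$. At $n=n_1+j$, with $1\le j\le1/T$, take

$$r=\frac2T\ln\Big(1+\frac1j\Big)\le\frac2{jT}.$$

Lemmas 3 and 6(a) give

$$((j+1)T)^2W_{n+1}\le(jT)^2W_n+CT.$$

Since $T^2W_{n_1+1}\le CT$, summation gives $W_n\le C$ at $j=\lceil1/T\rceil$, where $t_n\le3$.

From this index on, take $\Lambda=\lambda$ and $r=\Lambda(1-\delta_n/2)$. Lemmas 3 and 6(b), with (9), yield

$$W_{n+1}\le e^{-\Lambda T_n(1-\delta_n/2)}W_n+CT_n\big(e^{-\Lambda't_n}+T_n^{1/6}\big)\tag{23}$$

for some $\Lambda'>\Lambda$. Thus $U_n=e^{\Lambda t_n}[W_n]_+$ satisfies

$$U_{n+1}\le e^{\Lambda T_n\delta_n/2}U_n+CT_ne^{\Lambda t_n}\big(e^{-\Lambda't_n}+T_n^{1/6}\big).$$

For the vanishing schedule, both $T_n\delta_n$ and the last term are summable, so $U_n\le C$. For the constant schedule, summation gives $U_n\le C+CT^{1/6}e^{\Lambda t_n}$. In either case,

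$$W_n\le C\big(e^{-\Lambda t_n}+T_n^{1/6}\big).\tag{24}$$

Lemma 4 now bounds the gap. The initial interval is covered by enlarging $C$. Convergence to the equilibrium set follows from compactness of $\mathcal B$. ∎

The next theorem shows that a slow medium limits the exponent only if its owner is saturated.

**Theorem 2 (the optimal exponent).** *Suppose that the equilibrium $\Theta^*$ is unique, and let*

$$\lambda_*=\min\{\lambda_{i1}:|\Theta_i^*|=1\},\qquad\min\emptyset=\infty.$$

*(a) For every finite $\Lambda\in(0,\lambda_*]$,*

$$\operatorname{Gap}(\Theta(t))\le C\big(e^{-\Lambda t}+T(t)^{1/6}\big),\qquad t\ge0,$$

*where $C$ and $\bar T$ may depend on $\Lambda$. With the vanishing schedule, $\alpha_i(t)\to\Theta_i^*$ in $L^2(\Omega_i)$ for every $i$.*

*(b) Suppose that some saturated player $i$ with $\lambda_{i1}=\lambda_*$ has $\partial_iQ_i(\Theta^*)\ne0$ (strict complementarity) and $\alpha_i(\cdot,0)\not\equiv\Theta_i^*$. Then, for all measurable inputs with values in $[-1,1]$,*

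$$\liminf_{t\to\infty}e^{\lambda_*t}\operatorname{Gap}(\Theta(t))>0.$$

*Proof.* (a) Choose $\kappa$ and $c_0$ as in Lemma 6(c), common to all unsaturated players. Fix $h$ with $h^2\le c_0/(1+\Lambda)$ and with $\kappa h\le(1-|\Theta_i^*|)/2$ for these players.

By Theorem 1, uniqueness and compactness, we can choose $\bar t\ge\max(t_\kappa,4/\kappa)$ large and $\bar T$ small so that

$$|\Theta(s)-\Theta^*|\le\kappa h\quad\text{and}\quad T(s)\le h^2\qquad\text{for }s\ge\bar t/2.$$

Then (20) holds for every $t\ge\bar t$, because its right side is at least $2$ when $s\le\bar t/2$.

Take $r=\Lambda(1-\delta_n/2)$. Apply Lemma 6(c) to the unsaturated players and Lemma 6(b) to the others. This gives (23), and hence (24), with the present $\Lambda$. Lemma 4, with the unsaturated players omitted, proves the bound.

With the vanishing schedule, $\Theta(t)\to\Theta^*$. Thus (20) eventually holds for every $\kappa$ and $h$, and for every player. By Lemma 5, the averages of $\theta_i$ over sliding windows of any fixed length tend to $\Theta_i^*$. Approximating the exponential kernel in $L^1$ by step functions gives

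$$\int_0^t\lambda_ke^{-\lambda_k(t-s)}\theta_i(s)\,ds\to\Theta_i^*$$

for each $k$. These integrals are bounded by one. Dominated convergence in the eigenfunction expansion of (5) proves the $L^2$ limit.

(b) By symmetry, let $\Theta_i^*=1$, so that $\partial_iQ_i(\Theta^*)>0$. Near $\Theta^*$, (3) gives $\operatorname{Gap}(\Theta)\ge c(1-\Theta_i)$. Uniqueness and compactness extend this inequality to $\mathcal B$. For any input, (5) gives

$$1-\Theta_i(t)\ge\langle e^{-tA}(1-\alpha_i(0)),1\rangle=e^{-\lambda_*t}\big(\langle1-\alpha_i(0),\varphi_1\rangle\langle1,\varphi_1\rangle+o(1)\big).$$

The leading coefficient is positive because $\varphi_1>0$. ∎

Taking $Q_i=\Theta_i$ in part (b) shows that the exponent of Theorem 1 cannot be improved over the whole class of games.

When no player is saturated, the exponential term can be removed altogether.

**Theorem 3 (finite time).** *Suppose that $\Theta^*$ is an equilibrium in the interior of $\mathcal B$ and that, for some $p>0$,*

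$$|\Theta-\Theta^*|\le C\operatorname{Gap}(\Theta)^p,\qquad\Theta\in\mathcal B.\tag{25}$$

*Then there is $t^*<\infty$, independent of the sampling period and of the initial state, such that*

$$\operatorname{Gap}(\Theta(t))\le C\,T(t)^{1/6},\qquad t\ge t^*.$$

*Condition (25) holds with $p=1$ if the interior equilibrium is nondegenerate, that is, if the matrix $(\partial_j\partial_iQ_i(\Theta^*))_{i,j}$ is nonsingular.*

*Proof.* Let $a=\max(6,2/p)$, and take $\kappa,c_0$ from Lemma 6(c), common to all players. We choose $\bar h$ small, then $\bar t\ge\max(t_\kappa,4/\kappa)$ large, and then $\bar T$ small.

Let $\bar n$ be the first index with $t_{\bar n}\ge\bar t$. By Theorem 1, (24) and (25), we can arrange that

$$W_{\bar n}\le\bar h^a,\qquad T_{\bar n}\le\bar h^{6a},\qquad|\Theta(s)-\Theta^*|\le\kappa\bar h\quad(s\ge\bar t/2).$$

We can also arrange that all players may be omitted in Lemma 4 for $n\ge\bar n$. Define

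$$h_n=\max\big\{\bar h-(t_n-t_{\bar n}),\;T_n^{1/(6a)}\big\},\qquad n\ge\bar n.$$

Then $h_n\le\bar h$ and $h_{n+1}\ge h_n-T_n$. For the vanishing schedule, the latter holds for large $\bar t$ because, by (9), the second entry decreases by at most $Ct_nT_n^{1+1/(6a)}\le T_n$ per step.

We prove by induction that $W_n\le h_n^a$. Suppose this holds from $\bar n$ to $n$. We check (20) at $t=t_n$ with $h=h_n$, on three ranges of $s$.

- If $s\le\bar t/2$, the right side of (20) is at least $2$.
- If $\bar t/2\le s\le t_{\bar n}$, use $\bar h\le h_n+t_n-s$.
- If $s\in[t_{j-1},t_j]$ with $\bar n<j\le n$, Lemma 4 gives $\operatorname{Gap}(\Theta(s))\le Ch_j^a$. By (25), for small $\bar h$,
$$|\Theta(s)-\Theta^*|\le Ch_j^2\le\kappa h_j\le\kappa(h_n+t_n-s).$$

Write $h=h_n$ and $T=T_n$, and take $r=4a/h$. For small $\bar h$, we have $T\le h^2\le c_0/(1+r)$ and $rT\le1$. Lemma 6(c) gives $S_i(r)\le0$ for all $i$.

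Since $T\le h^{6a}$ and $e^{-rT}\le1-rT/2$, Lemma 3 yields

$$W_{n+1}\le h^a-2aTh^{a-1}+CT\big(h^{6a/5-2}+h^a\big).$$

As $a\ge6$, the last term is at most $CTh^{a-1}\bar h^{1/5}\le aTh^{a-1}$. Hence

$$W_{n+1}\le h^a-aTh^{a-1}\le(h-T)^a\le h_{n+1}^a,$$

which closes the induction.

For $t_n\ge t_{\bar n}+\bar h$, we have $h_n^a=T_n^{1/6}$. Lemma 4 then proves the bound with $t^*=\bar t+3$.

For the last assertion, $F(\Theta^*)=0$ and (2) give $F(\Theta)\cdot(\Theta^*-\Theta)\ge0$. Therefore

$$C\operatorname{Gap}(\Theta)\ge\sum_i\big(|F_i|-F_i\Theta_i\big)\ge\sum_i(1-|\Theta_i^*|)\,|F_i(\Theta)|.$$

If $DF(\Theta^*)$ is nonsingular, this gives (25) with $p=1$ near $\Theta^*$. The equilibrium is then isolated. The solution set of a monotone variational inequality is convex, so the equilibrium is unique. Compactness extends (25) to $\mathcal B$. ∎

## IV. Examples

These examples are evaluated analytically. Consider two rods with unit conductivity and lengths $L_1=1$ and $L_2=10$, each heated at one end. Their principal eigenvalues are $\pi^2/4$ and $\pi^2/400$.

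*A zero-sum game.* In (1) with an interior $\Theta^*$, the Jacobian is a nonsingular skew-symmetric matrix. Theorem 3 gives $|\Theta(t)-\Theta^*|\le CT(t)^{1/6}$ after a finite time. With the vanishing schedule, the error is $O(e^{-t^2/6})$.

*One saturated player.* Let $Q_1=\Theta_1(2+\Theta_2)$ and $Q_2=-\Theta_1\Theta_2-\Theta_2^2$. This game is monotone but not strictly monotone, and its unique equilibrium is $(1,-1/2)$. Start from zero temperature. Holding the equilibrium inputs leaves a gap of order $e^{-\pi^2t/400}$. By Theorem 2, the law (8) with the vanishing schedule gives a gap of order $e^{-\pi^2t/4}$. This exponent is one hundred times larger, and no admissible input improves it.

*The problem of [1].* Take $N=1$ and a strictly concave quadratic map whose maximizer is inside the input range. Theorem 3 applies to every initial temperature in that range. The controller uses neither the length of the rod nor a measurement of $\Theta$.

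## V. Conclusion

A single payoff-based law solves every $C^2$ monotone game played through unknown, uncoupled linear diffusions with spatial-mean outputs. At a unique boundary equilibrium with strict complementarity, it attains the best exponent available to any controller. At a nondegenerate interior equilibrium, it reaches its sampling residual in finite time.

The distributed output introduced in [1] is essential to the argument. It makes the modal weights positive and the step response of order $\sqrt t$. Neither property holds for the point output of [4].

The results have practical limits:

- The pulses are very short, and their exponents have not been optimized. Lemma 2, and hence every theorem, survives measurement errors of order $T^{9/2}$, but we prove no tolerance to larger noise.
- Exact convergence uses an unbounded sampling rate, and we do not claim that the inputs converge pointwise.
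- The constants $\bar T$ and $t^*$ depend on the unknown game and media.

Unsynchronized players, nonlinear diffusion and several players heating one medium are not covered.

## References

[1] P. H. S. Coutinho, T. R. Oliveira, and M. Krstić, "Extremum seeking control for scalar maps with distributed diffusion PDEs," arXiv:2406.01564, 2024.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[3] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] J. Feiling, S. Koga, M. Krstić, and T. R. Oliveira, "Gradient extremum seeking for static maps with actuation dynamics governed by diffusion PDEs," *Automatica*, vol. 95, 2018.

[5] T. R. Oliveira, J. Feiling, S. Koga, and M. Krstić, "Multivariable extremum seeking for PDE dynamic systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

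[6] C. T. Yilmaz, M. Diagne, and M. Krstić, "Unbiased extremum seeking for PDEs," arXiv:2403.16462, 2024.

[7] C. T. Yilmaz and M. Krstić, "Prescribed-time extremum seeking for delays and PDEs using chirpy probing," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[8] T. R. Oliveira, M. Krstić, and T. Başar, "Extremum and Nash equilibrium seeking with delays and PDEs: Designs & applications," arXiv:2411.13234, 2024.

[9] M. Guay and D. Dochain, "Dual-mode extremum seeking for diffusion systems with boundary-cost feedback," arXiv:2611.06591, 2026.

[10] S. Krilašević and S. Grammatico, "An extremum seeking algorithm for monotone Nash equilibrium problems," arXiv:2109.07975, 2021.

[11] J. I. Poveda, M. Krstić, and T. Başar, "Fixed-time Nash equilibrium seeking in time-varying networks," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[12] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, vol. 144, 2009.

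[13] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[14] Y.-W. Chen, C. Kizilkale, and M. Arcak, "Solving monotone variational inequalities with best response dynamics," arXiv:2409.09961, 2024.

[15] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

[16] E. M. Ouhabaz, *Analysis of Heat Equations on Domains*. Princeton Univ. Press, 2005.

[17] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[18] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
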